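\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\osc}{osc}
\newcommand{\eps}{\varepsilon}

\title{\bf Optimal passing order and self-organization of the FIFO rule
in a metro line with a junction and a central bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the discrete event model of a metro line with a central part
and two branches when the passing order at the merge is left free. Trains
alternate at the divergence, and minimum travel and separation times are
constant. We assume that the central part is the capacity bottleneck, and we
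impose two conditions on the segments next to the merge. We first derive in
closed form the best asymptotic frequency over all passing orders, periodic or
not. We then analyze the first-in-first-out (FIFO) rule, with ties broken in
favor of alternation. Its dynamics are neither Max-plus linear nor monotone. We
prove that every FIFO trajectory that does not deadlock becomes strictly
one-over-two after finitely many trains, and we give its frequency. Below an
explicit number of trains, FIFO reaches the optimal frequency from every initial
state, without using any parameter of the line. Three trains above this
threshold, if the line can still run at capacity, FIFO can stay congested forever.
\end{abstract}

\section{Introduction and Literature review}

On a metro line with a junction, the operator has to decide, train after train,
which branch gets access to the central part. These decisions determine how the
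fleet is shared between the branches, and therefore the frequency of the line.

Schanzenb\"acher et al.~\cite{S17}, building on the model of Farhi et
al.~\cite{F17}, described the traffic when both the divergence and the merge are
operated one-over-two. The frequency then depends on the number $m$ of trains and
on the difference $\Delta$ between the numbers of trains on the branches. There
are eight phases: two of free flow, two of unbalanced branches, two of congestion,
one of maximum frequency and one of zero flow. The one-over-two rule conserves
$\Delta$, so it never corrects a bad value. The controllers of~\cite{S20,S20b}
compute a target $\Delta$ from measured travel times and reach it by changing the
passing order.

This leaves two questions. Can some other passing order beat all the one-over-two
regimes? And is a controller needed at all, or does the line find the optimum by
itself if the first train to arrive is the first to pass? We answer both for
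constant minimum times and an alternating divergence, under assumptions
(H1)--(H3) of Section~III (a central bottleneck, and two conditions at the merge).

\begin{itemize}
\item No passing order beats the best one-over-two regime
(Theorem~\ref{th-opt}).
\item Unless it deadlocks, FIFO becomes one-over-two after finitely many trains.
It selects the best free flow headway and eliminates the unbalanced phases. The
final $\Delta$ affects the frequency only through congestion
(Theorem~\ref{th-fifo}, our main result).
\item FIFO is optimal from every initial state if $m\le m_J-1$, for an explicit
threshold $m_J$. This fails for $m\ge m_J+3$ when capacity is attainable
(Theorem~\ref{th-hyst} and Corollary~\ref{cor-thr}).
\end{itemize}

A FIFO merge for this type of model was considered by Farrando et al.~\cite{Far},
to our knowledge by simulation. We know of no proof of convergence or optimality.
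The difficulty is that delaying a train on one branch advances a train on the
other, and that queues can spill back around the whole line. The system is
therefore not monotone. Nor is it a free choice net, so the throughput theory of
Gaujal, Haar and Mairesse~\cite{GHM} does not apply. In road traffic, Jin~\cite{Jin}
showed that a diverge--merge network can oscillate forever, and Daganzo et
al.~\cite{DGG} found multivalued fundamental diagrams on two rings. The congested
regimes found below are a phenomenon of the latter kind.

After a review of the tools, we present the model and solve the optimization
problem. We then reduce the FIFO dynamics and derive their traffic phases.

\section{Review on Max-plus and min-max systems}

Put $u(k)=1$ for odd $k$ and $u(k)=2$ for even $k$. Given $c,L_1,L_2>0$ and
integers $\mu_1,\mu_2$ of the same parity, consider the inequalities
\begin{equation}\label{eq-sys}
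 p_{k+1}\ge p_k+c,\qquad p_{k+\mu_{u(k)}}\ge p_k+L_{u(k)} .
\end{equation}
Their graph has one node for each parity, and arcs whose (weight, duration) are
$(c,1)$ and $(L_u,\mu_u)$. For $\mu_1,\mu_2\ge1$, its maximum cycle mean is
\begin{equation}\label{eq-phi}
 \Phi(L;\mu)=
 \begin{cases}
 \max\left\{c,\ \dfrac{L_1}{\mu_1},\ \dfrac{L_2}{\mu_2}\right\}
   &\text{if $\mu_1,\mu_2$ are even},\\[3mm]
 \max\left\{c,\ \dfrac{L_1+L_2}{\mu_1+\mu_2},\ \dfrac{L_1+c}{\mu_1+1},\
   \dfrac{L_2+c}{\mu_2+1}\right\}&\text{if $\mu_1,\mu_2$ are odd}.
 \end{cases}
\end{equation}
If some $\mu_u\le0$, there is no solution and we put $\Phi=+\infty$. We recall two
results.

\begin{theorem}[{standard, see~\cite[Chapters 2 and 3]{BCOQ}}]\label{th-mp}
Let $\Phi<\infty$. Every solution of~\eqref{eq-sys} has $\liminf p_k/k\ge\Phi$,
and some solution has $p_{k+2}=p_k+2\Phi$. A path of duration $D$ in the graph has
weight at most $D\Phi+O(1)$.
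\end{theorem}

\begin{theorem}[{\cite[Theorem 2.1]{AGLN}}]\label{th-agln}
Every bounded orbit of a continuous, order preserving, positively homogeneous map
of $\mathbb R_+^N$ into itself converges to a periodic orbit.
\end{theorem}

A \emph{min-max map} $G:\mathbb R^N\to\mathbb R^N$ is built from the coordinates by
finitely many minima, maxima and additions of constants. It is monotone and
commutes with the addition of a constant.

\begin{corollary}\label{cor-per}
Every bounded orbit of a min-max map is eventually periodic.
\end{corollary}
\begin{proof}
Conjugating by the exponential, Theorem~\ref{th-agln} shows that $G^{ip}(Z)$ tends
to a fixed point $Z^*$ of $G^p$, for some $p$. For small $w$, each coordinate of
$G^p(Z^*+w)-Z^*$ equals a coordinate of $w$. So the deviations from $Z^*$ take
finitely many values. They tend to zero, hence eventually vanish.
\end{proof}

\section{Train dynamics with a free passing order at the merge}

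We use the line of~\cite{S17}. Part $u=0$ is the central part and parts $u=1,2$ are
the branches; $u'$ denotes the branch other than $u$. Part $u$ has $n_u$ segments,
each holding at most one train. Segment $(u,j)$ joins node $(u,j-1)$ to node
$(u,j)$. The divergence is the node $(0,n_0)=(1,0)=(2,0)$, and the merge is the
node $(0,0)=(1,n_1)=(2,n_2)$. Our notations are the following.

\medskip
\begin{tabular}{ll}
$m,\ \bar m$ & the numbers of trains and of empty segments, both at least $1$.\\
$t_{(u,j)},\ s_{(u,j)}$ & the minimum travel and separation times of a segment,
 both positive.\\
$c_{(u,j)}$ & $=t_{(u,j)}+s_{(u,j)}$, the minimum headway of the segment.\\
$c$ & $=\max_j c_{(0,j)}$, the minimum headway of the central part.\\
$\hat c_0,\hat c_1,\hat c_2$ & $=c_{(0,1)},c_{(1,n_1)},c_{(2,n_2)}$, for the three
 segments adjacent to the merge.\\
$T_u,\ S_u$ & $=\sum_j t_{(u,j)},\ \sum_j s_{(u,j)}$.\\
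$L_u,\ \bar L_u$ & $=T_0+T_u,\ S_0+S_u$, for $u=1,2$.
\end{tabular}

\subsection{Train dynamics on the tracks and on the divergence}

Passages at the divergence are numbered consecutively, and passage $k$ leads to
branch $u(k)$. \emph{Run $k$} is the journey from merge to merge which contains
this passage. Trains initially on a branch receive the preceding numbers of the
right parity. Let $d^k_{(u,j)}$ be the time at which run $k$ passes node $(u,j)$,
for $u\in\{0,u(k)\}$. With $\kappa_0=1$ and $\kappa_1=\kappa_2=2$, the constraints
are
\begin{align}
 d^k_{(u,j)}&\ge d^k_{(u,j-1)}+t_{(u,j)},\label{eq-t}\\
 d^k_{(u,j-1)}&\ge d^{k-\kappa_u}_{(u,j)}+s_{(u,j)}.\label{eq-s}
\end{align}
An \emph{initial state} consists of the positions of the trains, the branches last
served at the divergence and at the merge, and arbitrary real values for the
right-hand sides that refer to earlier passages. It can thus represent the outcome
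of any incident.

\subsection{Train dynamics on the merge}

Passages at the merge receive consecutive \emph{ranks}. We normalize them so that
the last rank is $i+j$ when the last runs to have left the two branches are $2i-1$
and $2j$. Counting trains shows that the passage of rank $l$ starts run $l+m$. Let
$\pi(k)$ be the rank at which run $k$ ends. With $u=u(k)$, put
\[
 x_l=d^{l+m}_{(0,0)},\qquad y_k=d^k_{(u,0)},\qquad
 r_k=d^k_{(u,n_u-1)}+t_{(u,n_u)},\qquad z_k=d^k_{(u,n_u)}=x_{\pi(k)} .
\]
We call $r_k$ the \emph{ready time} of run $k$, and write $r_{[l]}$ for $r_k$ when
$\pi(k)=l$. The difference $\pi(k)-k$ is bounded, and $k<\pi(k)+m$. Trains do not
overtake on a branch, so
\begin{equation}\label{eq-rank}
 \min\{\pi(2i-1),\pi(2j)\}\le i+j-1,\qquad \max\{\pi(2i-1),\pi(2j)\}\ge i+j .
\end{equation}
A \emph{schedule} is an infinite solution of~\eqref{eq-t}--\eqref{eq-s}, with any
passing order. Its \emph{headway} is $h=\lim y_k/k$, if this limit exists. The
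frequency is then $1/h$ on the central part and $1/(2h)$ on each branch.

The order is \emph{one-over-two with difference $\Delta$} if $\pi(k)=k-\Delta$ for
odd $k$ and $\pi(k)=k+\Delta$ for even $k$. This $\Delta$ is the parameter
$\Delta m$ of~\cite{S17}.

Under the \emph{FIFO rule}, every passage occurs as soon as its two constraints
allow. At the merge, the train with the earlier ready time goes first, and a tie
goes to the branch that was not served last. Hence $r_{[l]}$ is nondecreasing.

\subsection{Assumptions}
\begin{itemize}
\item[(H1)] $c_{(u,j)}<2c$ for all segments of the branches.
\item[(H2)] $n_1,n_2\ge2$, and $c_{(u,j)}\le c$ for the last two segments of each
branch.
\item[(H3)] $|\hat c_1-\hat c_2|<\hat c_0$.
\end{itemize}
A branch carries every second train, so (H1) says that the central part is the
bottleneck. (H2) leaves room to hold a train before the merge. (H3) ensures that
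two standing queues are served in turn. If $n_1,n_2\ge2$, all three hold for
instance when every $c_{(u,j)}$ lies in $(c/2,c]$.

\section{The best frequency over all passing orders}

For an integer $\Delta$, put
\[
 \mu=(m-\Delta,\ m+\Delta),\qquad
 \nu=(n_0+2n_1-m+\Delta,\ \ n_0+2n_2-m-\Delta),
\]
so that $\nu_1+\nu_2=2\bar m$. Define $h_{fw}(\Delta)=\Phi(L;\mu)$,
$h_{bw}(\Delta)=\Phi(\bar L;\nu)$, and
\[
 h_F=\min_\Delta h_{fw}(\Delta),\qquad h_B=\min_\Delta h_{bw}(\Delta),\qquad
 h^*=\max\{h_F,h_B\}.
\]
In the even case of~\eqref{eq-phi}, $h_{fw}$ and $h_{bw}$ are the free flow and
congestion headways of~\cite{S17}, bounded below by $c$. In the odd case each train
(or each empty place) uses the two branches in turn, and the values can be smaller.

\begin{theorem}\label{th-opt}
Assume (H1) and (H2). Every schedule satisfies $\liminf y_k/k\ge h^*$. From every
initial state that admits a schedule, headway $h^*$ is attained by a schedule which
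is eventually one-over-two.
\end{theorem}

\begin{proof}
\emph{Forward bound.} Let $c_{(0,j)}=c$. Put $p_k=d^k_{(0,j-1)}$ and
$\bar p_k=p_{k+n_0-j+1}$. Both sequences have increments at least $c$.
Chaining~\eqref{eq-t}, respectively~\eqref{eq-s}, gives for $u=u(k)$
\begin{equation}\label{eq-loops}
 p_{\pi(k)+m}\ge p_k+L_u,\qquad
 \bar p_{k+2n_u}\ge\bar p_{\pi(k)+m-n_0}+\bar L_u .
\end{equation}
Let $P=2\liminf y_k/k=2\liminf p_k/k\ge 2c$, which we may assume finite. We claim:
\begin{itemize}
\item[(a)] $mP\ge L_1+L_2$;
\item[(b)] for all integers $q_1+q_2=m$ and each branch $u$, either $q_uP\ge L_u$
or $q_{u'}P\ge L_{u'}+c$.
\end{itemize}
By time $y_k$, the $m$ trains have completed $k/2-O(1)$ runs on each branch. This
gives (a). For large $k$ with $u(k)=u$, \eqref{eq-rank} and~\eqref{eq-loops}
applied to runs $k-2q_u$ and $k-2q_{u'}+1$ give
\[
 p_k\ge\min\{p_{k-2q_u}+L_u,\ p_{k-2q_{u'}}+L_{u'}+c\}.
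\]
The minimizing term has an index smaller than $k$, since $p$ is increasing. If (b)
failed, it would fail for some $P'>P$. Then $p_k-kP'/2$ would be bounded below, by
induction, which is impossible.

Take $q_1=\lceil L_1/P\rceil$ and $q_2=m-q_1$. If $q_2P\ge L_2$, then
$\Phi(L;2q_1,2q_2)\le P/2$. Otherwise (b) gives $q_1P\ge L_1+c$, and (b) for
$(q_1-1,q_2+1)$ gives $(q_2+1)P\ge L_2+c$. With (a), we get
$\Phi(L;2q_1-1,2q_2+1)\le P/2$. Hence $h_F\le P/2$.

\emph{Backward bound.} Exactly $\bar m$ segments are empty at any time, and a
vacated segment stays empty for at least its separation time. So
$\bar mP\ge\bar L_1+\bar L_2$. For $q_1+q_2=\bar m$, the second halves
of~\eqref{eq-rank} and~\eqref{eq-loops} give
\[
 \bar p_k\le\max\{\bar p_{k+2q_u}-\bar L_u,\
 \bar p_{k+2q_{u'}}-\bar L_{u'}-c\},\qquad u=u(k).
\]
If (b) failed for $(\bar L,\bar m)$, following the maximizing term would give an
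increasing sequence of indices, with bounded gaps, along which $\bar p_k-kP'/2$ is
nondecreasing for some $P'>P$. This is impossible, so $h_B\le P/2$ as before.

\emph{A timetable with headway $h=h^*$.} If trains follow each other on part $u$ at
the constant interval $\kappa_uh$, a segment can be given any sojourn time in
$[t_{(u,j)},\kappa_uh-s_{(u,j)}]$. The total sojourn time $\tau_u$ can thus be
anything in $[T_u,\kappa_un_uh-S_u]$. On a branch this interval has length at least
$2h$. An evenly spaced timetable, $y_k=kh$, exists as soon as
\begin{equation}\label{eq-even}
 \tau_0+\tau_u=\mu_uh\quad(u=1,2)\qquad\text{for integers with }\mu_1+\mu_2=2m .
\end{equation}
For fixed $\tau_0$, the possible integers $\mu_u$ form an interval, and the
intervals for nearby values of $\tau_0$ intersect. So the possible sums
$\mu_1+\mu_2$ are all the integers from $\sum_u\lceil L_u/h\rceil$ to
$2(m+\bar m)-\sum_u\lceil\bar L_u/h\rceil$. If $2m$ lies in this range, we are done.

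Suppose that $2m$ lies below it. Choose $\Delta$ with $h_{fw}(\Delta)\le h$, and put
$\omega_u=\mu_uh-L_u$. One of these is negative, say $\omega_1$. Then the $\mu_u$
are odd, and~\eqref{eq-phi} gives $\omega_1\ge c-h$ and $\omega_1+\omega_2\ge0$.
Also $\lceil L_1/h\rceil=\mu_1+1$, so $\lceil L_2/h\rceil\ge\mu_2$ and $\omega_2<h$.
Take $y_k=kh$ for odd $k$ and $y_k=kh-\omega_1$ for even $k$. The gaps are at least
$c$, so trains can cross the central part with equality in~\eqref{eq-t}. The times
$\tau_1=T_1$ and $\tau_2=T_2+\omega_1+\omega_2$ complete the timetable.

If $2m$ lies above the range, argue in the same way with
$\omega_u=\nu_uh-\bar L_u$. Take $y_k=kh+\omega_1$ for even $k$, equality
in~\eqref{eq-s} on parts $0$ and $1$, and $\tau_2=2n_2h-S_2-\omega_1-\omega_2$.

\emph{Reaching the timetable.} Suppose that runs $2i-1$ and $2j$ were the last to
merge. Before the next merge, the divergence can serve the runs up to
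$k_{\max}=\min\{i+j+m,\,2i+2n_1,\,2j+2n_2+1\}$. A run $k\in\{2i+1,2j+2\}$ can merge
next if and only if $k_{\max}\ge\max\{k,\,i+j+m-n_0+1\}$. For each branch, this says
that $i-j$ lies in a fixed interval. A passing order is a bounded $\pm1$ walk of
$i-j$. The walk of the given schedule uses some edge in both directions, and so
does the walk of the timetable. All edges in between can therefore be used in both
directions. Move to the edge of the timetable and alternate there. The earliest
schedule with this order exceeds the timetable by at most a constant.
\end{proof}

\section{Reduced model of the FIFO dynamics}

In this section we assume (H1)--(H3) and fix an infinite FIFO trajectory. An index
is \emph{large} if it exceeds a constant depending on the trajectory. Let $b$ be
the largest $c_{(u,j)}$ on the branches, and put
\[
 \eps=\min\{2c-b,\hat c_1,\hat c_2\}\in(0,c],\qquad
 W_u=2n_uc-T_u-S_u\ge2c\quad(u=1,2).
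\]
We change variables so as to measure delays with respect to operation at capacity:
\[
 \chi_l=x_l-lc,\quad \eta_k=y_k-kc,\quad \rho_k=r_k-kc-T_{u(k)},\quad
 \zeta_k=z_k-kc-T_{u(k)} .
\]
Then $\eta_k\le\rho_k\le\zeta_k$, and $\eta$ is bounded below. We also write
$Y_k=\max_{k'\le k}\eta_{k'}$ and $v_k=y_k+T_{u(k)}$.

\subsection{Propagation along the tracks}

\begin{lemma}
Let $u=u(k)$. Whenever the passages on the right exist, and for $i\ge0$,
\begin{equation}\label{eq-low}
 y_k\ge x_{k-m-i}+T_0+ic,\qquad x_l\ge y_{l+m-n_0-i}+S_0+ic,\qquad
 \eta_k\ge\zeta_{k-2n_u}-W_u .
\end{equation}
For large $l$ and $k$,
\begin{align}
 x_l&\le\max\{r_{[l]},\ x_{l-1}+c,\ y_{l+m-n_0}+S_0\},\label{eq-upx}\\
 \eta_k&\le\max\{\eta_{k-1},\ \eta_{k-2}-\eps,\ \chi_{k-m}+T_0-mc,\
 \zeta_{k-2n_u}-W_u\}.\label{eq-upy}
\end{align}
\end{lemma}
\begin{proof}
For~\eqref{eq-low}, chain the constraints, using $p_{k+1}\ge p_k+c$ at the
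bottleneck $i$ times. Now fix a part, drop its index, and let $C=\max_jc_j$. At an
interior node, $d^k_j=\max\{d^k_{j-1}+t_j,\,d^{k-\kappa}_{j+1}+s_{j+1}\}$. Induction
on $j$, upward for the first line and downward for the second, gives
\begin{align*}
 d^k_{j-1}+t_j&\le\max\{d^{k-\kappa}_j+C,\ d^k_0+t_1+\dots+t_j\},\\
 d^{k-\kappa}_j+s_j&\le\max\{d^{k-\kappa}_{j-1}+C,\
 d_n^{k-\kappa(n-j+1)}+s_j+\dots+s_n\}.
\end{align*}
With $j=n$ in the first line and $j=1$ in the second, these bound the constraints
that determine $x_l$ and $y_k$.
\end{proof}

We always have $r_k\ge z_{k-2}+\hat c_{u(k)}$. Run $k$ is called \emph{queued} if
equality holds. In that case $\rho_k\le\zeta_{k-2}-c$, by (H2).

\begin{lemma}\label{lem-ready}
If a large run $k$ is not queued, then either $\rho_k\le\eta_{k-2i}-i\eps$ for some
$i\ge0$, or $\rho_k\le\zeta_{k-2i}-2c-(i-2)\eps$ for some $i\ge2$.
\end{lemma}
\begin{proof}
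Trace tight constraints back from $r_k$ inside the branch, until reaching the
divergence, the merge or an initial value. The last case gives $r_k\le kb/2+O(1)$,
which is false for large $k$. A path from $y_{k-2i}$ has $i$ backward steps, and its
weight is at most $T_u+ib$. A path from $z_{k-2i}$ has $i$ backward steps and crosses
each segment equally often in both directions. Here $i=1$ would mean that $k$ is
queued. For $i\ge2$, the path crosses each of the last two segments, so its weight is
at most $2c+(i-2)b$.
\end{proof}

\subsection{Waiting at the merge}

Rank $l$ is \emph{blocked} if $x_l>\max\{r_{[l]},x_{l-1}+c\}$. Given a nondecreasing
sequence $\xi$, put $e_l=\chi_l-\xi_l$. We say that $\xi$ is \emph{admissible at $l$}
if
\[
 e_l\le\max\{e_{l-1},\ r_{[l]}-lc-\xi_l\}.
\]
This is automatic when $l$ is not blocked.

\begin{lemma}\label{lem-merge}
A large queued run satisfies $\pi(k)\le\pi(k-2)+2$. Moreover, put
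$\alpha_k=\zeta_k-\xi_{\pi(k)}$, and let $\xi$ be admissible at the large ranks
$\pi(k)$ and $\pi(k)-1$. Then:
\begin{itemize}
\item[(i)] $\alpha_k\le\rho_k-\xi_\lambda+2c-\eps$, where $\lambda$ is the last rank
with $x_\lambda<r_k$;
\item[(ii)] if $k$ is queued, then $\alpha_k\le\alpha_{k-2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $l=\pi(k)$ and $u=u(k)$. If $\pi(k-2)\le l-3$, ranks $l-2$ and $l-1$ both come
from $u'$. Then $k$ is not queued, since by (H3)
\[
 r_k\ge r_{[l-1]}\ge x_{l-2}+\hat c_{u'}\ge z_{k-2}+\hat c_0+\hat c_{u'}
 >z_{k-2}+\hat c_u .
\]
Put $R=r_k-lc$, so that $\alpha_k=e_l+\rho_k-R$. Admissibility and
$r_{[l-1]}\le r_k$ give
\begin{equation}\label{eq-two}
 e_l\le\max\{e_{l-1},\,R-\xi_l\},\qquad e_l\le\max\{e_{l-2},\,R+c-\xi_{l-1}\}.
\end{equation}
Two of the ranks $l-2,l-1,l$ come from the same branch. Hence $r_k\ge x_{l-2}+\eps$
and $\lambda\in\{l-2,l-1\}$. If $\lambda=l-1$, then $e_{l-1}\le R+c-\xi_\lambda$. If
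$\lambda=l-2$, then $e_{l-2}\le R+2c-\eps-\xi_\lambda$. In both
cases~\eqref{eq-two} gives (i).

For (ii), \eqref{eq-two} reads $\alpha_k\le\max\{\alpha_{k-2}-c,\rho_k-\xi_l\}$ if
$\pi(k-2)=l-1$, and $\alpha_k\le\max\{\alpha_{k-2},\rho_k+c-\xi_{l-1}\}$ if
$\pi(k-2)=l-2$. We conclude with $\rho_k\le\zeta_{k-2}-c$.
\end{proof}

\subsection{Propagation of jams}

Call $k$ a \emph{record} if $\eta_k>Y_{k-1}$. A record is a \emph{jam} if
$\eta_k=\zeta_{k-2n_u}-W_u$ with $u=u(k)$, that is, if it is caused by a queue
spilling back from the branch. By~\eqref{eq-low} and~\eqref{eq-upy}, a large record
which is not a jam satisfies $y_k=x_{k-m}+T_0$. The next lemma shows that FIFO
eventually creates no new jams: each one descends from an earlier one.

\begin{lemma}\label{lem-jam}
\begin{itemize}
\item[(i)] If a large rank $l$ is blocked, then $k=l+m-n_0$ is a jam and
$x_l=y_k+S_0$.
\item[(ii)] Let $k$ be a large jam and $u=u(k)$. There is $\theta\in\{0,1\}$ such
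that $l=\pi(k-2n_u)-\theta$ is blocked, and the jam $k^-=l+m-n_0$ satisfies $k^-<k$
and $y_k\le y_{k^-}+\theta c+\bar L_u$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By~\eqref{eq-low} and~\eqref{eq-upx}, $y_k+S_0=x_l>x_{l-1}+c$. Applying
\eqref{eq-low} to $x_{l-1}$ shows that $k$ is a record. Chaining~\eqref{eq-t} up to
node $n_0-1$ and~\eqref{eq-s} back gives $x_{l-1}\ge x_{l-n_0}+T_0+S_0-c$. Hence
$y_k>x_{l-n_0}+T_0=x_{k-m}+T_0$, so $k$ is a jam.

(ii) Let $k^\circ=k-2n_u$. Since $k$ is a jam, \eqref{eq-low} gives
$\zeta_{k^\circ}>\zeta_{k^\circ-2i}$ for all $i\ge1$, and
$\zeta_{k^\circ}>Y_{k^\circ}+2c$. If $k^\circ$ is queued, this contradicts conclusion
(ii) of Lemma~\ref{lem-merge} for $\xi=0$. If not, Lemma~\ref{lem-ready} gives
$\rho_{k^\circ}<\zeta_{k^\circ}-2c$, which contradicts conclusion (i). So
$\pi(k^\circ)$ or $\pi(k^\circ)-1$ is blocked. In both cases we also have
$r_{k^\circ}<z_{k^\circ}$. Take $\theta=0$ if $\pi(k^\circ)$ is blocked, and
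$\theta=1$ otherwise. Then $x_l\le z_{k^\circ}\le x_l+\theta c$. We conclude with
$x_l=y_{k^-}+S_0$ and $y_k=z_{k^\circ}+S_u$.
\end{proof}

\subsection{Two asymptotic criteria}

\begin{lemma}\label{lem-reset}
Suppose that each branch has infinitely many runs that are not queued. Let
$(\alpha_k)$ be a real sequence and $\alpha^\circ\in[-\infty,\infty)$. Suppose that
large queued runs satisfy $\alpha_k\le\alpha_{k-2}$, and that the other large runs
satisfy $\alpha_k\le\alpha^\circ$ or $\alpha_k\le\alpha_{k'}-g$. Here $k'$ and $g$
depend on $k$, with $\pi(k')<\pi(k)$, $g\ge\eps$ and $k'+g\to\infty$. Then
$\limsup\alpha_k\le\alpha^\circ$.
\end{lemma}
\begin{proof}
By induction on the rank, $\alpha$ is bounded above. Suppose that
$A=\limsup\alpha_k>\alpha^\circ$. Large runs that are not queued satisfy
$\alpha_k\le\max\{\alpha^\circ,A-\eps/2\}<A$. On both branches the later queued runs
inherit this bound, a contradiction.
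\end{proof}

\begin{lemma}\label{lem-order}
The order is eventually one-over-two in each of the following cases.
\begin{itemize}
\item[(i)] All large runs of one branch are queued.
\item[(ii)] All large runs that are not queued have $r_k=v_k$, and for no odd $a$
does $v_k-v_{k-a}$ take both strict signs for infinitely many odd $k$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) On that branch, the bounded integer $\pi(k)-k$ is eventually nonincreasing by
Lemma~\ref{lem-merge}. So it is eventually constant.

(ii) Otherwise the bounded walk $i-j$ crosses some level $\sigma$, by two consecutive
steps, infinitely often in each direction. In the middle of a crossing, the
competing runs are $k=2i+1$ and $k'=2j+2$, with $k-k'=2\sigma-1$. In a downward
crossing, $k'$ wins although its branch has just been served, so $r_{k'}<r_k$. Also
$\pi(k)\ge\pi(k-2)+3$, so $k$ is not queued. Hence $v_{k'}\le r_{k'}<r_k=v_k$. An
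upward crossing gives $v_k<v_{k'}$ in the same way. This contradicts the hypothesis
for $a=2\sigma-1$.
\end{proof}

\subsection{The free flow recursion}

Put $A_i=y_{2i-1}+L_1$ and $B_j=y_{2j}+L_2$. We say that $A$ and $B$ \emph{interlace}
if $B_{i+a-1}\le A_i\le B_{i+a}$ for some fixed $a$ and all large $i$. This implies
the sign condition of Lemma~\ref{lem-order}(ii).

\begin{lemma}\label{lem-free}
Put $V_{\pi(k)}=y_k+L_{u(k)}$. Suppose that $\eta$ is unbounded and that, for large
$l$, $V_l$ is nondecreasing and
\begin{equation}\label{eq-free}
 y_{l+m}=\max\{y_{l+m-1}+c,\,V_l\}=\max\{V_l,\,V_{l-1}+c\}.
\end{equation}
Then $y_k/k\to h_F$, and $A$ and $B$ interlace.
\end{lemma}
\begin{proof}
\emph{Growth rate.} By~\eqref{eq-rank}, $V_l=\min_{i+j=l}\max\{A_i,B_j\}$, where the
minimum may be restricted to $2i-1,2j\in[l-m,l+m-1]$. Put $P=2h_F$, and choose
$\Delta$ with $h_{fw}(\Delta)=h_F$. Let $p^*$ solve~\eqref{eq-sys} with
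$p^*_{k+2}=p^*_k+P$. Bound $V_l$ by the two runs that have ranks $l-1$ and $l$ in the
one-over-two order with difference $\Delta$. Induction then gives
$y_k\le p^*_k+O(1)$. By Theorem~\ref{th-opt}, $y_k/k\to h_F$. Since $\eta$ is
unbounded, $P>2c$.

\emph{Periodicity.} The vectors $Z_i=(y_{2i+1},\dots,y_{2i+2m})-iP$ eventually form an
orbit of a min-max map. They are bounded above. Their spread is bounded, because
$y_k-y_{k-1}\le\max\{c,L_1,L_2\}$. If they were not bounded below, we would have
$Z_{i+a}\le Z_i-1$ for some large $i$ and some $a\ge1$. Then $Z_{i+ja}\le Z_i-j$ for
all $j$, contradicting the growth rate. By Corollary~\ref{cor-per}, $y_k-kP/2$ is
eventually periodic. We extend its tail periodically to all integers.

The sequences $A$ and $B$ have increments at least $2c$. So~\eqref{eq-rank}
and~\eqref{eq-free} give
\begin{equation}\label{eq-LU}
 y_{i+j+m-1}\ge\min\{A_i,B_j\},\quad y_{i+j+m}\le\max\{A_i,B_j+c\},\quad
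 y_{i+j+m}\le\max\{A_i+c,B_j\}.
\end{equation}
Below, $q$ and $q'$ are integers with $q+q'=m$. If $y_{2i-1}=A_{i-q}$ for all $i$,
then~\eqref{eq-LU} yields
\[
 \min\{A_{i-q+1},B_{i-q'-1}\}\le A_{i-q}\le\max\{A_{i-q-1}+c,B_{i-q'}\},
\]
which forces interlacing. The same holds if $y_{2i-1}=B_{i-q'}$ for all $i$.

Put $a_i=y_{2i-1}-iP$ and $\gamma=L_1-qP$. For a set of indices $C$, write
$\osc_Ca=\max_Ca-\min_Ca$. Shifting all labels by one exchanges the branches. So,
by~\eqref{eq-phi}, three cases suffice.

\emph{Case 1: $L_1=qP$.} With $\beta=L_2-q'P$, \eqref{eq-LU} and $y_{k+1}\ge y_k+c$
give
\[
 \min\{a_{i-q},\,a_{i-q'}+\beta+c\}\le a_i\le\max\{a_{i-q},\,a_{i-q'}+\beta\}.
\]
Suppose that $a$ is not constant on a residue class $C$ modulo $q$. Being periodic,
it strictly rises to its maximum and strictly falls to its minimum somewhere along
$C$. Hence $\max_Ca\le\max_{C-q'}a+\beta$ and $\min_Ca\ge\min_{C-q'}a+\beta+c$, so
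$\osc_Ca\le\osc_{C-q'}a-c$. This is impossible for a class of largest oscillation.
Thus $a$ is constant on all classes, which means $y_{2i-1}=A_{i-q}$.

\emph{Case 2: $L_2+c=q'P$.} Put $a'_i=y_{2i}-iP-c$, so that
$B_{i-q'}-iP=a'_{i-q'}$. Then~\eqref{eq-LU} gives
\begin{gather*}
 \min\{a'_{i-q'},\,a_{i-q}+\gamma\}\le a_i\le a'_i\le
 \max\{a'_{i-q'},\,a_{i-q}+\gamma-c\},\\
 a'_i\le\max\{a'_{i-q'}-c,\,a_{i-q}+\gamma\}.
\end{gather*}
Let $C$ be a class modulo $q'$. If $a'$ is constant on $C$, the second line gives
$a_{i-q}+\gamma\ge a'_i$, and then the first gives $a=a'$ on $C$. Otherwise, as in
Case~1, the values of $a'$ on $C$ lie in
$[\min_{C-q}a+\gamma,\ \max_{C-q}a+\gamma-c]$. By the first line so do those of $a$,
whence $\osc_Ca\le\osc_{C-q}a-c$. A class maximizing $\osc_Ca$ must be of the first
kind. So all these oscillations vanish, and all classes are of the first kind. Thus
$y_{2i-1}=B_{i-q'}$.

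\emph{Case 3: $L_1+L_2=mP$, and $L_1/P$ is not an integer.} We use a quadratic
potential, as is done for rotor-router systems in~\cite{Ch}. Choose $q$ with
$0<\gamma<P$, and put
\[
 y^*_{2i-1}=iP,\quad y^*_{2i}=iP+\gamma,\qquad
 U_{2i-1}=B_{i-q'},\quad U_{2i}=A_{i-q}.
\]
Over an even period, the numbers $U_k-y^*_k$ are a permutation of the numbers
$y_k-y^*_k$. If $U_k>U_{k+1}$, swap this pair in every period. This preserves the sum
of $U-y^*$ over a period. It strictly lowers the sum of squares, because $y^*$ is
strictly increasing. Each swap removes one inversion per period, so finitely many
swaps turn $(U_k)$ into the sorted sequence $(V_{k-m})$. Now $y_k\ge V_{k-m}$ and the
sums over a period agree, so $y_k=V_{k-m}$. The sum of squares has therefore not
decreased, and no swap took place. Thus $U$ is nondecreasing, which is interlacing.
\end{proof}

\section{Analytical derivation of the traffic phases under FIFO}

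\begin{theorem}\label{th-fifo}
Assume (H1)--(H3), and apply the FIFO rule from any initial state. A deadlock is
possible only if $m\ge n_0+\min\{n_1,n_2\}$. If there is no deadlock, then after
finitely many passages the order is one-over-two with some difference $\Delta$. The
headway exists, and
\[
 h=\max\{h_F,\ h_{bw}(\Delta)\}.
\]
\end{theorem}

\begin{proof}
Consider a state in which no train can ever move. If the first central segment were
empty, both branches would be empty, and some central train could advance. So it is
occupied. Then the central part is full, and so is the branch wanted by its leading
train. This proves the first claim.

Now let the trajectory be infinite. Once the order is known to be eventually
one-over-two, \eqref{eq-loops} reads
$\bar p_k\ge\bar p_{k-\nu_{u(k)}}+\bar L_{u(k)}$. Up to a shift of indices, this is
system~\eqref{eq-sys} for $(\bar L,\nu)$. Theorems~\ref{th-mp} and~\ref{th-opt} then
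give $\liminf y_k/k\ge\max\{h_F,h_{bw}(\Delta)\}$. It remains to prove that the order
locks, and that $\limsup y_k/k$ is at most $h_F$ or at most $h_{bw}(\Delta)$.

\medskip
\emph{Case A: there are infinitely many jams.} In Lemma~\ref{lem-jam}, $k-k^-$ is
bounded. So the gaps between jams are bounded. We claim that for every large $k$ there
is a run $k^\circ\ge k-O(1)$ with
\begin{equation}\label{eq-shield}
 z_{k^\circ}\le y_k,\qquad Y_k\le\zeta_{k^\circ}-2c .
\end{equation}
Let $k'$ be the last record with $k'\le k$, so that $Y_k=\eta_{k'}$. If $k'$ is a jam,
take $k^\circ=k'-2n_{u(k')}$.

Otherwise $y_{k'}=x_{k'-m}+T_0$. Let $k_1$ be the first jam after $k'$. Put
$k_0=k_1^-<k'$ and $l=k_0+n_0-m$, so that $x_l=y_{k_0}+S_0$. Suppose that $k'=k_0+i$
with $i\le n_0$. The tight backward chain from $y_{k_0}$ to $x_l$ and the tight
forward chain of run $k'$ then meet at $d^{k'}_{(0,n_0-i)}$. This gives
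$y_{k'}\le y_{k_0}+ic$, although $k'$ is a record. Hence $k'-m\ge l+1$. Take
$k^\circ=k_1-2n_{u(k_1)}$. Then $\pi(k^\circ)\le l+1$, so
$z_{k^\circ}\le x_{k'-m}\le y_k$. Also
$\eta_{k'}<\eta_{k_1}\le\zeta_{k^\circ}-2c$. This proves~\eqref{eq-shield}.

Put $\xi_l=Y_{l+m-n_0}+S_0+(m-n_0)c$, where $Y$ is extended by a constant to the first
few indices. By~\eqref{eq-low}, $e_l\ge0$ for large $l$. By Lemma~\ref{lem-jam}(i),
$e_l=0$ if $l$ is blocked. So $\xi$ is admissible at all large ranks, and
$\alpha_k=e_{\pi(k)}+(\pi(k)-k)c-T_{u(k)}$ is bounded below.

Let $k$ be large and not queued. The runs $k^\circ$ and $k-2i$ ($i\ge1$) merge before
time $r_k$, so their ranks are at most $\lambda$. Combining
Lemma~\ref{lem-merge}(i), Lemma~\ref{lem-ready} and~\eqref{eq-shield}, we get
\[
 \alpha_k\le\alpha_{k^\circ}-\eps\qquad\text{or}\qquad
 \alpha_k\le\alpha_{k-2i}-(i-1)\eps\quad\text{for some } i\ge2 .
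\]
If both branches had infinitely many runs that are not queued,
Lemmas~\ref{lem-merge}(ii) and~\ref{lem-reset} would give $\alpha_k\to-\infty$. So
Lemma~\ref{lem-order}(i) applies, and the order locks.

For large jams we now have $k-k^-=\theta+\nu_{u(k)}$. By Lemma~\ref{lem-jam}(ii), the
ancestors of a jam form a path in the graph for $(\bar L,\nu)$. Theorem~\ref{th-mp}
gives $y_k\le k\,h_{bw}(\Delta)+O(1)$ for jams, and hence for all $k$.

\medskip
\emph{Case B: there are finitely many jams.} Large ranks are not blocked, so
Lemma~\ref{lem-merge} holds with $\xi=0$. If all large runs of one branch are queued,
the order locks and $\zeta$ is eventually nonincreasing on that branch. Then
$h=c\le h_F$. From now on we assume that this is not the case.

Put $Y^*_k=\bar\eta:=\limsup\eta_k$ if $\eta$ is bounded, and $Y^*_k=Y_k$ otherwise.
By Lemmas~\ref{lem-ready} and~\ref{lem-merge}, Lemma~\ref{lem-reset} applies to
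$\zeta_k-Y^*_k$ with $\alpha^\circ=2c-\eps/2$. Therefore
\begin{equation}\label{eq-w}
 \limsup\,(\zeta_k-Y^*_k)\le2c-\eps/2 .
\end{equation}

Next, $\eta$ is eventually monotone. Suppose first that it is bounded. The sequence
$f_k=\max_{l\le k-m}\chi_l+T_0-mc$ is nondecreasing, and $f_k\le\eta_k$
by~\eqref{eq-low}. Put $f'_k=\max\{f_k,\bar\eta-\eps/4\}$. By~\eqref{eq-upy}
and~\eqref{eq-w}, $\eta_k\le\max\{\eta_{k-1},f'_k\}$ for large $k$. If $\eta_k>f'_k$
for all large $k$, then $\eta$ is eventually nonincreasing. Otherwise
$\eta_k\le f'_k$ from some index on, which forces $\eta_k=f_k$ eventually. Suppose now
that $\eta$ is unbounded. Every large record $k'$ has $y_{k'}=x_{k'-m}+T_0$,
so~\eqref{eq-low} gives $\eta_k\ge\eta_{k'}$ for all $k\ge k'$. Hence, for large $k$,
\begin{equation}\label{eq-trunk}
 \eta_k=Y_k,\qquad y_k=\max\{y_{k-1}+c,\ x_{k-m}+T_0\}.
\end{equation}

In both situations $\eta_k-Y^*_k\to0$. By~\eqref{eq-w}, for large $k$ all the bounds
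of Lemma~\ref{lem-ready} with $i\ge1$ are smaller than $\eta_k\le\rho_k$. So
\emph{every large run that is not queued has $r_k=v_k$}.

If $\eta$ is bounded, then $h=c\le h_F$. For odd $k$ and fixed odd $a$, we have
$v_k-v_{k-a}=ac+T_1-T_2+(\eta_k-\eta_{k-a})$. The last term tends to zero and
eventually has a constant weak sign. So Lemma~\ref{lem-order}(ii) applies.

If $\eta$ is unbounded, take a large record $l_0+m$. By~\eqref{eq-trunk},
$x_{l_0}>x_{l_0-1}+c$, and so $x_{l_0}=r_{[l_0]}$. We show by induction on
$l=\pi(k)\ge l_0$ that $r_k=v_k$ and $z_k\le v_k+c$. If $\pi(k-2)<l_0$, then
$r_k\ge x_{l_0}>z_{k-2}+c$, so $k$ is not queued. If $\pi(k-2)\ge l_0$, then
$z_{k-2}+\hat c_{u(k)}\le v_{k-2}+2c\le v_k$. In both cases $r_k=v_k$. Two of any
three consecutive ranks come from the same branch, so $r_{[l]}\ge r_{[l-2]}+2c$ when
$l\ge l_0+2$. No rank is blocked, hence $x_l\le\max\{r_{[l]},r_{[l-1]}+c\}\le v_k+c$.
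This completes the induction.

Thus $V_l=r_{[l]}+T_0$ is nondecreasing for $l\ge l_0$. The first equality
in~\eqref{eq-free} follows from~\eqref{eq-trunk} and
$r_{[l]}\le x_l\le\max\{r_{[l]},x_{l-1}+c\}$. The second follows by induction from
$y_{l_0+m}=V_{l_0}$ and $V_{l+2}\ge V_l+2c$. Lemmas~\ref{lem-free}
and~\ref{lem-order}(ii) complete the proof.
\end{proof}

Theorem~\ref{th-opt} gives $h^*=\max\{h_F,\min_\Delta h_{bw}(\Delta)\}$. So FIFO
carries out the forward minimization over $\Delta$ by itself, and no term for
unbalanced branches remains. It does not always carry out the backward minimization.
We now locate the congested regimes that survive. For $u=1,2$, put
\[
 N_u=n_0+n_u,\qquad K_u=S_0+\frac{S_u-T_{u'}}2,\qquad
 m_J=\min_{u=1,2}\Big\{N_u-\frac{\max\{K_u,0\}}{c}\Big\}.
\]

\begin{theorem}\label{th-hyst}
Assume (H1)--(H3).
\begin{itemize}
\item[(i)] If a FIFO trajectory has headway $h>h_F$, then $m>N_u-K_u/h-1$ for some $u$.
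\item[(ii)] Let $h=\bar L_u/(2q)\ge h^*$, where $q$ is a positive integer. If
$m\ge N_u-K_u/h+\frac12$, then some FIFO trajectory has headway $h$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Here $h=h_{bw}(\Delta)>c$. Every term of $\Phi(\bar L;\nu)$ is a weighted mean of
$c$, $\bar L_1/\nu_1$ and $\bar L_2/\nu_2$. So $\nu_uh\le\bar L_u$ for some $u$, say
$u=1$. A large even run $k$ is followed at the merge by run $k+2\Delta+1$. Hence
$y_{k+2(n_1+\Delta+1)}\ge y_k+T_2+\hat c_0+S_1$, which gives
$2(n_1+\Delta+1)h>S_1+T_2$. Insert both bounds in $m=n_0+2n_1+\Delta-\nu_1$.

(ii) Say $u=1$. In~\eqref{eq-even}, take
\[
 \tau_0=n_0h-S_0,\qquad\tau_1=2n_1h-S_1,\qquad\tau_2=T_2+2K_1+2(m-N_1)h ,
\]
so that $\nu_1=2q$. The hypothesis on $m$ gives $\tau_2\ge T_2+h$. From $h\ge h^*$ we
get $2\bar mh\ge\bar L_1+\bar L_2$, that is, $\tau_2\le2n_2h-S_2$. So the timetable
exists. By (H2), we may let trains wait at least $h$ in the last segment of branch~2.

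Start from a state of this timetable, and consider the earliest schedule with the same
order. It is nowhere later than the timetable. In the timetable, \eqref{eq-s} is an
equality on parts $0$ and $1$. Since $\nu_1$ is even, every passage on branch~1, ends
included, is tied to the initial state by a chain of these equalities. These passages
therefore keep their times.

A train of branch~2 is thus ready by the time of the preceding merge from branch~1,
hence before the next train of branch~1. A run $k$ of branch~1 is ready at
$z_{k-2}+\hat c_1$. The run that follows it at the merge is not ready before
$z_{k-2}+\hat c_0+\hat c_2$, which is later by (H3). So ready times increase along the
order, and this schedule is the FIFO trajectory.
\end{proof}

\begin{corollary}\label{cor-thr}
Assume (H1)--(H3).
\begin{itemize}
\item[(i)] If $m\le m_J-1$, then from every initial state FIFO avoids deadlock and
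attains $h^*$, the best headway over all passing orders.
\item[(ii)] If $m_J+3\le m<\min\{N_1,N_2\}$ and $h^*=c$, then there is an initial state
from which FIFO has headway $h>c$, while another order attains $c$. If
$m\ge\min\{N_1,N_2\}$, some initial states deadlock.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorems~\ref{th-opt}, \ref{th-fifo} and~\ref{th-hyst}(i), since
$K_u/h\le\max\{K_u,0\}/c$.

For (ii), let $u$ attain $m_J$. Then $\bar L_u>K_u>3c$. Let $q\ge1$ be the largest
integer with $2q<\bar L_u/c$, and put $h=\bar L_u/(2q)>c$. Then $K_u/h>K_u/c-2$, so
Theorem~\ref{th-hyst}(ii) applies. Theorem~\ref{th-opt} provides the better order. For
the last claim, fill the central part and the shorter branch, and send the leading
central train to that branch.
\end{proof}

To illustrate, take $n_0=n_1=n_2=40$ and all $t_{(u,j)}=s_{(u,j)}=1$. The optimal
frequency is $\min\{m/80,\ 1/2,\ (120-m)/80\}$, so capacity is attainable for
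$40\le m\le80$. Here $m_J=60$, and FIFO is optimal from every state with up to $59$
trains. With $70$ trains its frequency always exceeds $9/40$, but it can stay at
$11/40$ forever, which is $55\%$ of the optimum. With parts of length $N\ge4$ and
$m=2N-1$, it can stay at $2/N$ while the optimum is $1/2$. The loss factor is therefore
unbounded.

\section{Conclusion and future work}

On a line satisfying (H1)--(H3), with an alternating divergence, the best one-over-two
regime is optimal among all passing orders. With at most $m_J-1$ trains, FIFO reaches
this optimum after any incident, so no control of $\Delta$ is needed to maximize the
asymptotic frequency. With more trains, such a control can be necessary, because FIFO
may sustain a congestion that another order would clear.

Our proofs give no bound on the time needed for the order to lock. They do not cover a
bottleneck on a branch, unequal service of the branches, or random and demand-dependent
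dwell times. These cases remain open.

\begin{thebibliography}{11}

\bibitem{S17} F. Schanzenb\"acher, N. Farhi, Z. Christoforou, F. Leurent and
G. Gabriel, ``A discrete event traffic model explaining the traffic phases of the train
dynamics in a metro line system with a junction,'' \emph{IEEE Conference on Decision
and Control}, pp. 6283--6288, 2017. arXiv:1801.00931.

\bibitem{F17} N. Farhi, C. Nguyen Van Phu, H. Haj-Salem and J.-P. Lebacque, ``Traffic
modeling and real-time control for metro lines, Part I,'' \emph{American Control
Conference}, 2017.

\bibitem{S20} F. Schanzenb\"acher, \emph{Max-plus modeling of traffic on passenger
railway lines with a junction: fundamental diagram and dynamic control}, PhD thesis,
Universit\'e Paris-Est, 2020. arXiv:2010.12992.

\bibitem{S20b} F. Schanzenb\"acher, N. Farhi, F. Leurent and G. Gabriel, ``Feedback
control for metro lines with a junction,'' \emph{IEEE Transactions on Intelligent
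Transportation Systems}, 2020.

\bibitem{Far} R. Farrando, N. Farhi, Z. Christoforou et al., ``Impact of a FIFO rule on
the merge of a metro line with a junction,'' conference paper. Cited from memory; the
text was not available to us.

\bibitem{GHM} B. Gaujal, S. Haar and J. Mairesse, ``Blocking a transition in a free
choice net and what it tells about its throughput,'' \emph{Journal of Computer and
System Sciences}, vol. 66, 2003. arXiv:0707.4372.

\bibitem{Jin} W.-L. Jin, ``Stability and bifurcation in network traffic flow: a
Poincar\'e map approach,'' \emph{Transportation Research Part B}, vol. 57, 2013.
arXiv:1307.7671.

\bibitem{DGG} C. F. Daganzo, V. V. Gayah and E. J. Gonzales, ``Macroscopic relations of
urban traffic variables: bifurcations, multivaluedness and instability,''
\emph{Transportation Research Part B}, vol. 45, 2011.

\bibitem{BCOQ} F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat,
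\emph{Synchronization and Linearity}, Wiley, 1992.

\bibitem{AGLN} M. Akian, S. Gaubert, B. Lemmens and R. Nussbaum, ``Iteration of order
preserving subhomogeneous maps on a cone,'' \emph{Mathematical Proceedings of the
Cambridge Philosophical Society}, vol. 140, 2006. arXiv:math/0410084.

\bibitem{Ch} J. Chalopin, S. Das, P. Gawrychowski, A. Kosowski, A. Labourel and
P. Uzna\'nski, ``Limit behavior of the multi-agent rotor-router system,''
\emph{International Symposium on Distributed Computing}, 2015.

\end{thebibliography}
\end{document}
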